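# Voronoi Interpolation of Noisy High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract** An interpolant reproduces every error in its data, yet interpolants are often competitive with regressors on stochastic problems. This paper determines how much noise reaches the predictions of the Voronoi model of Lux et al., an interpolant with no tuning parameter. Suppose that the points are drawn from any density on $\mathbb R^d$, the responses are bounded, and the sample size $n$ tends to infinity. The mean squared error then converges to a universal multiple $V_d$ of the noise variance, and $V_d\sim 2^{1-d}$ as $d\to\infty$. The corresponding factor for Delaunay interpolation is $2/(d+2)$. In the same order of limits, an error of fixed size has probability at most $2^{-(1-o(1))d^2}$, and this exponent is sharp. For uniform data on a sphere, with $n,d\to\infty$ and $n^{1/d}$ convergent, the model is shown to evaluate the harmonic extension of the target at radius $(1-2n^{-2/d})_+$. In that setting it begins to learn at $n=2^{d/2+o(d)}$.

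**Keywords** interpolation · Voronoi cell · Gabriel neighbor · noise · high dimension · large deviations

## 1 Introduction

Noisy measurements are usually fitted by regression, because an exact fit carries the noise into the approximation. Lux, Watson, Chang, Hong, and Cameron [13] nevertheless found interpolants to be competitive on several stochastic data sets. Their error bound concerns exact data and linear interpolation on a simplex. It does not address noise, nor does it cover their *Voronoi model* [13,14], which blends responses using tent functions on doubled Voronoi cells.

That model was introduced as a continuous version of the nearest neighbor rule, which passes all of the noise in one response to its prediction. However, doubling a cell multiplies its volume by $2^d$, so the supports overlap heavily in high dimension. This suggests the question studied here.

*How much noise does the Voronoi model remove, and how much data does it need before it averages locally?*

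For large samples from a density, the model keeps a fraction of about $2^{1-d}$ of the noise variance (Theorem 1). For bounded responses, errors of fixed size have probability at most $2^{-(1-o(1))d^2}$ (Theorem 2). On a high-dimensional sphere, its predictions collapse to the global mean until $n^{1/d}$ exceeds $\sqrt2$ (Theorem 3). No earlier error analysis of this model appears to exist.

The main difficulty is the denominator of the model. A few data points close to a query can suppress almost all other basis functions, so every such configuration must be controlled down to probability $2^{-d^2}$.

Section 2 describes the interpolants and earlier results. Section 3 fixes the measures of error. Section 4 proves the large sample bounds, and Section 5 treats sparse data. Sections 6 and 7 discuss and summarize the results.

## 2 Multivariate Interpolation

Each method below predicts a convex combination $\sum_i w_i\xi_i$ of responses, with weights determined by the data points and the query $y$. Independent noise of constant variance therefore has its variance multiplied by $\sum_i w_i^2$.

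### 2.1 Nearest Neighbor and Delaunay

For the nearest neighbor rule this factor is one [5]. Belkin, Hsu, and Mitra [3] studied Delaunay interpolation of uniform data on a polytope under smoothness assumptions. They obtained the factor $2/(d+2)$ and, under a margin condition, an excess classification error exponentially small in $d$. The idea that dimension can protect an interpolant from noise is taken from their work.

A triangulation of the data points cannot improve these orders. The barycentric weights of a uniform point in any simplex satisfy $\mathbb E\sum_i w_i^2=2/(d+2)$, and a given weight exceeds $1-\eta$ with probability $\eta^d$.

### 2.2 Singular Kernels

Shepard-type interpolants can remove all of the noise as $n\to\infty$. They do so by tuning a bandwidth or neighbor count to $n$ [3,4], or by using every data point [8], in which case convergence is logarithmic [15]. The present work concerns the other kind of rule, where nothing is tuned and the number of points in a prediction stays bounded in probability as $n$ grows.

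### 2.3 Voronoi

Let $X\subset\mathbb R^d$ be locally finite, with a response $\xi_x$ at each $x\in X$. For $y\notin X$, let $h_x\in(0,\infty]$ be the distance from $x$ to the boundary of its Voronoi cell in the direction $y-x$. The model of [13, Section 3.5] is

$$v_x=\Big(1-\frac{\|y-x\|}{2h_x}\Big)_+,\qquad S=\sum_{x\in X}v_x,\qquad w_x=\frac{v_x}{S},\qquad \hat f(y)=\sum_{x\in X}w_x\xi_x .$$

All norms of vectors are Euclidean. The weights are invariant under rigid motions and dilations. A nearest neighbor of $y$ has $v_x\ge 1/2$, so $S\ge1/2$. If exactly $N$ weights are positive, then

$$1/N\le\sum_x w_x^2\le\max_x w_x\le 1/S. \tag{1}$$

Lemma 1 identifies the points of positive weight as the Gabriel neighbors of $y$ [10]. Their asymptotic mean number, $2^d$, is due to Devroye [6], and unweighted voting among them is discussed in [7]. By (1), this mean gives only a lower bound on the transmitted noise.

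## 3 Measuring Error

In Section 4, the pairs $(x^{(i)},\xi_i)$, $1\le i\le n$, are independent and identically distributed. The points have a density $p$, and $\xi_i\in[0,1]$. The query $y$ is drawn independently from $p$. The target and the noise variance are

$$f(x)=\mathbb E[\xi_1\mid x^{(1)}=x],\qquad \sigma^2=\mathbb E\big(\xi_1-f(x^{(1)})\big)^2 .$$

No smoothness of $p$ or $f$ is assumed. Error is measured by $\mathbb E(\hat f(y)-f(y))^2$ and by $\mathbb P(|\hat f(y)-f(y)|\ge\delta)$.

Let $B(c,R)$ denote a closed ball and $\kappa_d$ the volume of the unit ball. Let $\Lambda$ be Lebesgue measure divided by $\kappa_d$, so that $\Lambda(B(c,R))=R^d$. Let $\Pi$ be a Poisson process with intensity $\Lambda$. For $X=\Pi$ and $y=0$, define

$$V_d=\mathbb E\sum_{x\in\Pi}w_x^2 .$$

The proofs use the Mecke formulas and the Laplace functional of $\Pi$ [12], and Hoeffding's inequality [11]. They also use the cap bound [2]: if $\omega$ is uniform on the unit sphere of $\mathbb R^k$, $\|\theta\|\le1$, and $s\ge0$, then

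$$\mathbb P(\langle\omega,\theta\rangle\ge s)\le e^{-ks^2/2}. \tag{2}$$

The symbols $o$ and $O$ refer to $d\to\infty$.

## 4 Theoretical Error Bounds

The analysis first reduces the problem to $\Pi$, then describes the typical weights, and finally bounds the probability that $S$ is small.

**Lemma 1** For $0\le t<1$, let $D_t(x)$ be the closed ball with center $c=x+\frac{y-x}{2(1-t)}$ and with $x$ on its boundary. Then $v_x>t$ if and only if $D_t(x)\cap X=\{x\}$. Moreover,

$$z\in D_t(x)\iff\langle z-y,z-x\rangle\le t\|z-x\|^2. \tag{3}$$

*Proof.* The inequality $v_x>t$ says that $h_x>\|c-x\|$. This holds exactly when $c$ is interior to the cell of $x$, that is, strictly closer to $x$ than to any other point of $X$. Next, $\|z-c\|\le\|x-c\|$ is equivalent to $(1-t)\|z-x\|^2\le\langle z-x,y-x\rangle$, which rearranges to (3). □

The ball $D_0(x)$ has diameter $[x,y]$, and its emptiness defines a Gabriel neighbor. The ball $D_{1/2}(x)$ is centered at $y$, so at most one point has $v_x>1/2$.

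**Lemma 2** Fix $d$. For almost every $y$ with $p(y)>0$, as $n\to\infty$, $\hat f(y)$ converges in distribution to

$$Z_y=\sum_{x\in\Pi}w_x\xi_x .$$

Here, given $\Pi$, the $\xi_x$ are independent and have the conditional law of $\xi_1$ given $x^{(1)}=y$.

*Proof.* Write $\xi_i=g(x^{(i)},U_i)$, where $g$ is the conditional quantile function and the $U_i$ are uniform and independent of each other and of the points. Lebesgue's differentiation theorem holds for locally Bochner integrable functions [9]. Hence almost every $y$ is a Lebesgue point both of $p$ and of $x\mapsto g(x,\cdot)\in L^1[0,1]$.

Fix such a $y$ with $p(y)>0$. Move it to the origin and measure length in units of $(np(y)\kappa_d)^{-1/d}$. On each fixed ball, the mean density of the sample converges in $L^1$ to that of $\Lambda$. By Poisson approximation of the binomial, the sample in that ball converges in total variation to $\Pi$, jointly with the marks $U_i$. Also, the expected sum of $|g(x^{(i)},U_i)-g(y,U_i)|$ over the points in that ball tends to zero.

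It remains to localize the weights. Let $\theta_1,\dots,\theta_J$ be a $1/2$-net of the unit sphere. If $\|x\|\ge R$, then $D_0(x)$ contains one of the balls $B(R\theta_j/2,R/4)$, and none of these contains $x$. When all of them are occupied, no point with $\|x\|\geq R$ has positive weight. This event has limiting probability at least $1-Je^{-(R/4)^d}$.

Now take $1/2<t<1$ and replace $v_x$ by $\min(v_x,t)\mathbf 1\{\|x\|<R\}$. By Lemma 1, the modified prediction depends only on the data in $B(0,R+R/(1-t))$, so it converges in distribution to its analogue for $\Pi$. On the event above, only one $v_x$ can change, and the prediction moves by at most $(1-t)/S\le2(1-t)$. Let $R\to\infty$ and $t\to1$. □

In Lemmas 3–6, $X=\Pi$ and $y=0$.

**Lemma 3** Let $Q=\sum_x v_x^2$ and $N_t=\#\{x:v_x>t\}$. Then

$$\mathbb EN_t=2^d(1-t)^d,\qquad \mathbb ES=\frac{2^d}{d+1},\qquad \mathbb EQ=\frac{2^{d+1}}{(d+1)(d+2)} .$$

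Both $S/\mathbb ES$ and $Q/\mathbb EQ$ converge to $1$ in $L^1$ as $d\to\infty$.

*Proof.* Parametrize $x$ by its direction $\omega$ and by $u=\Lambda(D_t(x))=\|x\|^d/(2(1-t))^d$. Then $\Lambda(dx)=2^d(1-t)^d\,du\,d\omega$, where $d\omega$ is the uniform probability measure. The Mecke formula gives $\mathbb EN_t=\int e^{-u}\Lambda(dx)=2^d(1-t)^d$. The other two means follow from

$$S=\int_0^1N_t\,dt,\qquad Q=\int_0^12tN_t\,dt. \tag{4}$$

Fix $s\ge0$ and put $t=s/d$. The two-point Mecke formula gives

$$\frac{\mathbb EN_t(N_t-1)}{(\mathbb EN_t)^2}\le\int e^{-\Lambda(D_t(x)\cup D_t(x'))}\,du\,du'\,d\omega\,d\omega' .$$

The integrand is at most $e^{-(u+u')/2}$. The ball $D_t(x)$ has radius $u^{1/d}$ and center $(1-2t)u^{1/d}\omega$. For fixed $u,u'$, both radii tend to $1$, and the distance between the centers tends in probability to $\sqrt2$. The intersection therefore lies in a ball whose radius tends to $1/\sqrt2$, and its measure tends in probability to zero.

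By dominated convergence the integral tends to $1$. Since $\mathbb EN_t\to\infty$, it follows that $\mathbb E|N_t/\mathbb EN_t-1|\to0$. This last quantity is at most $2$, and $(1-s/d)^d\le e^{-s}$. Substituting $t=s/d$ in (4) and applying dominated convergence again proves the claim. □

From here on let $d\ge2$ and $r=d^{-1/4}$, and put $\Pi'=\Pi\setminus B(0,r)$. The next lemma shows that $\Pi'$ is very unlikely to block a large, sufficiently symmetric set of candidate neighbors.

**Lemma 4** Let $L$ be a subspace of dimension at most $d/2$, with orthogonal projection $P_L$, and let $0\le t\le r^2/200$. Let $C$ be a Borel set of measure $M=\Lambda(C)>0$, invariant under the orthogonal maps that fix $L$ pointwise. Suppose every $x\in C$ satisfies

$$\|x\|\ge1,\qquad\|P_Lx\|\le r/4,\qquad\Lambda(D_t(x))\le1/100 .$$

Then at least $M/4$ points $x\in\Pi'\cap C$ satisfy $D_t(x)\cap\Pi'=\{x\}$, except with probability at most

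$$\exp\big(-e^{\sqrt d/64}/20\big)+3e^{-M/50}.$$

*Proof.* For $\|z\|>r$, let $\phi(z)=\Lambda\{x\in C:z\in D_t(x)\}/M$ be the fraction of $C$ blocked by $z$. Fubini's theorem gives $\int\phi\,d\Lambda\le1/100$.

For $x\in C$, the radius of $D_t(x)$ is at most $1$. Thus $\|x\|\le2$, and $z\in D_t(x)$ implies $\|z-x\|\le2$. In that case (3) gives

$$\langle z/\|z\|,x\rangle\ge\|z\|-4t/\|z\|\ge3r/4 .$$

With $b=x-P_Lx$, it follows that $\langle z/\|z\|,b/\|b\|\rangle\ge r/4$. When $x$ is uniform in $C$, $b/\|b\|$ is uniform on the unit sphere of $L^\perp$. So (2) gives $\phi\le\phi_0:=e^{-\sqrt d/64}$.

Let $W=\sum_{z\in\Pi'}\phi(z)$. Since $e^s-1\le2s$ on $[0,1]$,

$$\mathbb Ee^{W/\phi_0}=\exp\int(e^{\phi/\phi_0}-1)\,d\Lambda\le e^{1/(50\phi_0)} .$$

Hence $\mathbb P(W>1/10)\le e^{-1/(20\phi_0)}$.

The number $N$ of points in $C$ is at least $M/2$, except with probability at most $e^{-M/8}$. Condition on such an $N$ and on $\Pi'\setminus C$. The points $x_1,\dots,x_N$ in $C$ are then independent and uniform. Put $A_i=(\Pi'\setminus C)\cup\{x_1,\dots,x_{i-1}\}$, and let $I_i$ indicate the event

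$$\sum_{z\in A_i}\phi(z)\le1/10\quad\text{and}\quad D_t(x_i)\cap A_i\ne\emptyset .$$

Given $x_1,\dots,x_{i-1}$, this event has probability at most $1/10$. Thus $\sum_iI_i$ is stochastically dominated by a binomial variable with parameters $N$ and $1/10$. Hoeffding's inequality gives

$$\mathbb P\Big(\sum_iI_i\ge N/4\Big)\le e^{-0.045N}\le e^{-M/50}.$$

The same bound holds for the indicators $I_i'$ defined by the reverse ordering. When $W\le1/10$, every blocked $x_i$ has $I_i=1$ or $I_i'=1$. Outside the exceptional events, at least $N/2\ge M/4$ points are therefore unblocked. □

**Lemma 5** (a) There is an absolute constant $c>0$ such that $\mathbb P(S<c\,\mathbb ES)=o(2^{-d})$.

(b) For fixed $0<\gamma<1$,

$$\mathbb P(S\le2^{\gamma d})\le2^{-(1-\gamma-o(1))d^2}.$$

*Proof.* Take $d$ large enough that the failure probability in Lemma 4 is below $e^{-d^2}$ whenever $M\ge d^3$. Let $m$ be the number of points in $B(0,r)$, and put $m_0=\lfloor4d/\ln d\rfloor$, which is at most $d/2$ for large $d$. Then

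$$\mathbb P(m\ge1)\le d^{-d/4},\qquad\mathbb P(m>m_0)\le r^{d(m_0+1)}\le e^{-d^2}. \tag{5}$$

Condition on these points, which are independent of $\Pi'$.

*Step 1: no close points.* If $m=0$, apply Lemma 4 with $L=\{0\}$, $t=1/d$, and

$$C=\{x:\|x\|\ge1,\ \Lambda(D_t(x))\le1/100\}.$$

Here $M=(2-2/d)^d/100-1$. So $S\ge M/(4d)\ge c\,\mathbb ES$, except with probability at most $e^{-d^2}$. Together with (5), this proves (a).

*Step 2: a set that the close points cannot block.* Let $1\le m\le m_0$. Write the close points as $z_j=r_ju_j$, with $\|u_j\|=1$ and $r_1=\min_jr_j$. Almost surely they span a subspace $L$ of dimension $m$. Define

$$\epsilon=\operatorname{dist}\big(0,\operatorname{conv}\{u_1,\dots,u_m\}\big)\in(0,1],\qquad T=\epsilon\prod_{j=1}^mr_j .$$

Let $\theta\in L$ be the unit vector opposite to the point of this convex hull nearest the origin. Then $\langle u_j,\theta\rangle\le-\epsilon$ for all $j$. Set

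$$K=\{a\in L\cap\theta^\perp:\ \|a\|\le r/8,\ |\langle u_j,a\rangle|\le r_j\text{ for }2\le j\le m\}.$$

To bound the volume of $K$, consider the ball of radius $r/16$ in $L\cap\theta^\perp$. For each $j\ge2$, cut the range of $\langle u_j,\cdot\rangle$ on this ball into at most $2r/r_j$ intervals of length at most $r_j$. These cuts partition the ball. The largest piece, translated so that one of its points is at the origin, lies in $K$. Therefore

$$\operatorname{vol}_{m-1}K\ge\kappa_{m-1}32^{1-m}\prod_{j\ge2}r_j ,$$

where both sides equal one if $m=1$. Since $K=-K$, the set $K_-=\{a\in K:\langle u_1,a\rangle\le0\}$ has at least half the volume of $K$.

Now take $t=rr_1\epsilon/200$ and

$$C=\{s\theta+a+b:\ r/16\le s\le r/8,\ a\in K_-,\ b\in L^\perp,\ 1\le\|b\|\le2-r\}.$$

For $x\in C$, the radius of $D_t(x)$ is at most $(1-3r/8)/(1-r^2/200)\le1-r/4$. So the hypotheses of Lemma 4 hold for large $d$. Furthermore,

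$$\langle z_j,z_j-x\rangle=r_j\big(r_j-\langle u_j,a\rangle-s\langle u_j,\theta\rangle\big)\ge\frac{rr_1\epsilon}{16}>9t\ge t\|z_j-x\|^2 .$$

By (3), no close point lies in $D_t(x)$.

Enclosing the unit ball in a product of an interval and two balls gives $\kappa_d\le2\kappa_{m-1}\kappa_{d-m}$. Hence

$$M=\Lambda(C)\ge\frac r2\,32^{-m}\big((2-r)^{d-m}-1\big)\prod_{j\ge2}r_j .$$

Since $m_0=o(d)$, this shows that $tM\ge2^{d-o(d)}T$, uniformly over the close points.

Fix $\gamma'\in(\gamma,1)$. If $T\ge2^{-(1-\gamma')d}$, then $M\ge tM>4\cdot2^{\gamma d}$ for large $d$. Lemmas 1 and 4 then give $S\ge tM/4>2^{\gamma d}$, except with conditional probability at most $e^{-d^2}$.

*Step 3: $T$ is rarely small.* Put $q=d-m_0$. Consider $k\le m_0$ independent uniform unit vectors, and let $\Delta_j$ be the distance from the $j$th to the span of the others. Every convex combination has a coefficient of at least $1/k$, so $\epsilon\ge\min_j\Delta_j/k$.

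The variable $\Delta_j^2$ has the beta distribution with parameters $(d-k+1)/2$ and $(k-1)/2$, and equals one if $k=1$. Thus

$$\mathbb E\epsilon^{-q}\le k^{q+1}\,\frac{\Gamma\big(\frac{m_0-k+1}2\big)\,\Gamma\big(\frac d2\big)}{\Gamma\big(\frac{m_0}2\big)\,\Gamma\big(\frac{d-k+1}2\big)}\le e^{O(d\ln d)},$$

because all four arguments lie in $[1/2,d/2]$.

Radii and directions are independent, and $\int_{B(0,r)}\|z\|^{-q}\Lambda(dz)\le d$. Consequently,

$$\mathbb E[T^{-q};\,1\le m\le m_0]\le\sum_{k=1}^{m_0}\frac{d^k}{k!}\,e^{O(d\ln d)}\le e^{O(d\ln d)} .$$

Markov's inequality, (5), and the first two steps give

$$\mathbb P(S\le2^{\gamma d})\le2e^{-d^2}+2^{-(1-\gamma')d(d-m_0)}e^{O(d\ln d)} .$$

Since $\gamma'>\gamma$ was arbitrary, (b) follows. □

**Lemma 6** Let $0<\tau\le1/2$. In every dimension, with probability at least $\tau^d/6$, there is a point $z\in\Pi$ with $v_z\ge1/2$ and $\sum_{x\ne z}v_x\le12\tau2^d$.

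*Proof.* With probability $\tau^d/e$, the unit ball contains exactly one point $z$, and $\|z\|\le\tau$. Then $v_z\ge1/2$. For every other point $x$, Lemma 1 gives $v_x\le\|z\|/\|z-x\|\le2\tau$.

Let $N'$ count the points $x$ outside the unit ball for which $D_0(x)$ contains no other point outside the unit ball. It is independent of the preceding event, and

$$\mathbb EN'\le\int e^{1-\Lambda(D_0(x))}\Lambda(dx)=e\,2^d .$$

So $N'\le6\cdot2^d$ with probability at least $1/2$. At most $N'$ points other than $z$ have positive weight, and $1/(2e)>1/6$. □

Taking $\tau=2^{-(1-\gamma)d}/24$ shows that the exponent in Lemma 5(b) is exact.

**Theorem 1** For every density $p$ on $\mathbb R^d$ and responses in $[0,1]$,

$$\lim_{n\to\infty}\mathbb E\big(\hat f(y)-f(y)\big)^2=V_d\,\sigma^2 .$$

The constant satisfies $V_d\ge2^{-d}$ for every $d$, and

$$V_d=(2+o(1))\,2^{-d}.$$

*Proof.* The variable $Z_y$ has mean $f(y)$ and variance $V_d\operatorname{Var}(\xi_1\mid x^{(1)}=y)$. Lemma 2 and bounded convergence give the limit. By (1) and Jensen's inequality, $V_d\ge1/\mathbb EN_0=2^{-d}$.

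For the asymptotics, note that $\sum_xw_x^2=Q/S^2\le1$. By Lemma 5(a), the event $S<c\,\mathbb ES$ contributes $o(2^{-d})$ to $V_d$. The variable

$$\frac{Q}{\mathbb EQ}\Big(\frac{\mathbb ES}{S}\Big)^2\mathbf 1\{S\ge c\,\mathbb ES\}$$

tends to $1$ in probability by Lemma 3. It is dominated by $c^{-2}Q/\mathbb EQ$, which is uniformly integrable, so its mean tends to $1$. Finally,

$$\frac{\mathbb EQ}{(\mathbb ES)^2}=\frac{d+1}{d+2}\,2^{1-d}.\qquad\square$$

**Theorem 2** Under the assumptions of Theorem 1, for fixed $\delta>0$,

$$\limsup_{n\to\infty}\mathbb P\big(|\hat f(y)-f(y)|\ge\delta\big)\le2^{-(1-o(1))d^2},$$

where the $o(1)$ term depends only on $d$ and $\delta$. Conversely, for every $d$ and $0<\eta\le1$,

$$\liminf_{n\to\infty}\mathbb P\big(|\hat f(y)-f(y)|>\delta\big)\ge\frac16\Big(\frac\eta{24}\Big)^d2^{-d^2}\;\mathbb P\big(|\xi_1-f(x^{(1)})|>\delta+\eta\big).$$

*Proof.* By Lemma 2, the portmanteau theorem, and Fatou's lemma, it suffices to bound the corresponding probabilities for $Z_y$ and integrate over $y$. Hoeffding's inequality and (1) give

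$$\mathbb P(|Z_y-f(y)|\ge\delta)\le\mathbb P(S\le2^{\gamma d})+2\exp(-2\delta^22^{\gamma d}).$$

Lemma 5(b), with $\gamma$ arbitrarily small, proves the upper bound.

For the lower bound, apply Lemma 6 with $\tau=\eta2^{-d}/24$. On that event $w_z\ge1-\eta$, so $|Z_y-\xi_z|\le\eta$. The law of $\xi_z$ given $\Pi$ is the conditional law of the response at $y$, which gives the stated factor. □

In summary, the Voronoi model transmits asymptotically the same variance as a plain average of $2^{d-1}$ responses. Large errors can occur when the query lies within about $2^{-d}$ typical nearest neighbor distances of a noisy point. On the scale of the exponent $d^2$, no other configuration is a likelier cause.

## 5 Sparse Data

The preceding results let $n$ grow first. This section lets $n$ and $d$ grow together, and also accounts for the bias.

Let $x^{(1)},\dots,x^{(n)},y$ be independent and uniform on the unit sphere of $\mathbb R^d$. Assume that $n=n(d)\to\infty$ and $n^{1/d}\to\alpha\in[1,\infty)$. Define

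$$\rho=(1-2/\alpha^2)_+,\qquad\beta=\alpha\sqrt{1-\rho^2}=\begin{cases}\alpha,&\alpha\le\sqrt2,\\2\sqrt{1-\alpha^{-2}},&\alpha\ge\sqrt2.\end{cases}$$

A cap $\{z:\langle z,\theta\rangle\ge H\}$ with $\|\theta\|=1$ is said to have height $H$. For fixed $0\le H<1$, its probability is $(1-H^2)^{d/2}e^{o(d)}$, since one coordinate has density proportional to $(1-s^2)^{(d-3)/2}$.

**Lemma 7** Given the points, draw indices $I,J$ independently with probabilities $w_i$. Then, in probability,

$$\langle x^{(I)},y\rangle\to\rho,\qquad\langle x^{(I)},x^{(J)}\rangle\to\rho^2,\qquad\sum_iw_i^2\to0,\qquad\Big(\sum_iw_i^2\Big)^{-1/d}\to\beta .$$

*Proof.* Let $s=\langle x,y\rangle$ and $\lambda=1-2t\in(0,1]$. The center of $D_t(x)$ is a positive multiple of $\lambda x+y$. So $D_t(x)$ meets the sphere in a cap of height $H$, where

$$H=\frac{\lambda+s}{\sqrt{1+2\lambda s+\lambda^2}},\qquad1-H^2=\frac{1-s^2}{1+2\lambda s+\lambda^2}\le\frac{1-s}{2\lambda},$$

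with equality when $t=0$. Write $s_i=\langle x^{(i)},y\rangle$ and fix $s_0\in(-1,1)$. Lemma 1 has two consequences.

(i) If $s_0>1-2/\alpha^2$, choose a fixed $t>0$ with $\lambda>-s_0$ and $\alpha^2(1-s_0)<2\lambda$. The expected number of other points in the cap then tends to zero, uniformly over $s_i\ge s_0$. Hence $\mathbb P(v_i>t\mid s_i)\to1$ uniformly on that range.

(ii) If $s_0<1-2/\alpha^2$ and $s_i\le s_0$, the expected number of other points in the cap for $t=0$ is exponentially large in $d$. A union bound shows that, with probability tending to one, no such point has positive weight.

Suppose first that $\alpha<\sqrt2$. Then (i) applies with some $s_0<0$, so $\mathbb P(v_i>t)\to1$. By Markov's inequality, $S\ge tn/2$ with probability tending to one, and then every $w_i\le2/(tn)$. The first two limits follow because they hold for uniformly chosen indices. The last two follow from (1).

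Now suppose that $\alpha\ge\sqrt2$, so that $\beta>1$. The count $G(s)=\#\{i:s_i\ge s\}$ is binomial with mean $\alpha^d(1-s_+^2)^{d/2}e^{o(d)}$. For small $\delta>0$, (i), Markov's inequality, and (ii) give

$$\tfrac t2\,G(\rho+\delta)\le S\le\#\{i:v_i>0\}\le G(\rho-\delta)$$

with probability tending to one. Letting $\delta\to0$ shows that the $d$th roots of both middle terms tend to $\beta$. The last two limits follow from (1).

The total weight of the points with $s_i\ge\rho+\delta$ is at most $G(\rho+\delta)/S$, which tends to zero. With (ii), this proves the first limit.

For the second, write $x^{(i)}=s_iy+\sqrt{1-s_i^2}\,\omega_i$. Given $y$ and all the $s_i$, the $\omega_i$ are independent and uniform on the unit sphere of $y^\perp$. By (2), the expected number of pairs $i\ne j$ with $s_i,s_j\ge\rho-\delta$ and $|\langle\omega_i,\omega_j\rangle|\ge\eta$ is at most

$$2\big(\mathbb EG(\rho-\delta)\big)^2e^{-(d-1)\eta^2/2}.$$

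For fixed $\eta>0$ and small $\delta$, this is exponentially smaller than $\beta^{2d}$. Each pair has weight at most $S^{-2}$, and the diagonal has weight $\sum_iw_i^2\to0$. Hence $\langle\omega_I,\omega_J\rangle\to0$, which proves the second limit. □

For $f\in L^2$ of the uniform probability measure, let $f=\sum_{\ell\ge0}f_\ell$ be its expansion in spherical harmonics. Its harmonic extension to the ball satisfies $u(\rho y)=\sum_\ell\rho^\ell f_\ell(y)$.

**Theorem 3** Under the assumptions of this section, let the responses be $f(x^{(i)})$ plus centered errors of variance at most $\sigma^2$, independent of each other and of all the points. Then

$$\mathbb E\big(\hat f(y)-u(\rho y)\big)^2\le o(1)\,\big(\|f\|_{L^2}^2+\sigma^2\big),$$

where the $o(1)$ term depends only on $d$ and the sequence $n(d)$.

*Proof.* The noise contributes at most $\sigma^2\,\mathbb E\sum_iw_i^2=o(1)\sigma^2$.

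Let $P_\ell$ be the Gegenbauer polynomial of the sphere, normalized by $P_\ell(1)=1$. For a uniformly random orthogonal map $O$, Schur orthogonality and the addition theorem [1] give

$$\mathbb Ef_\ell(Ox)f_k(Ox')=\mathbf 1\{\ell=k\}\,\|f_\ell\|_{L^2}^2P_\ell(\langle x,x'\rangle).$$

Applying $O$ to the data points and the query preserves their joint law and the weights. The remaining error is therefore

$$\sum_\ell\|f_\ell\|_{L^2}^2\;\mathbb E\Big[P_\ell\big(\langle x^{(I)},x^{(J)}\rangle\big)-2\rho^\ell P_\ell\big(\langle x^{(I)},y\rangle\big)+\rho^{2\ell}\Big]. \tag{6}$$

Laplace's formula [1] states that $P_\ell(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,\omega_1)^\ell$, where $\omega_1$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For $|\zeta|\le1$ and $0\le a<1$, factoring gives $|\zeta^\ell-a^\ell|\le|\zeta-a|/(1-a)$. Hence

$$\sup_\ell|P_\ell(s)-a^\ell|\le\frac{|s-a|+(d-1)^{-1/2}}{1-a}.$$

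Apply this with $a=\rho^2$ and $a=\rho$. By Lemma 7 and bounded convergence, the expectation in (6) tends to zero uniformly in $\ell$. □

In summary, when $\alpha\le\sqrt2$ the model asymptotically predicts the mean $u(0)$ of $f$, although it fits every data point. For larger $\alpha$ it retains the fraction $\rho^\ell$ of the harmonic of degree $\ell$. For a linear target of unit $L^2$ norm and any fixed noise level, its mean squared error tends to $\min\{1,4/\alpha^4\}$.

## 6 Discussion

Table 1 compares the three geometric interpolants for large samples.

| Method | Fraction of noise variance kept | Probability of a fixed error |
|---|---|---|
| Nearest neighbor | $1$ | constant |
| Delaunay | $2/(d+2)$ | $e^{-\Theta(d)}$ |
| Voronoi | $(2+o(1))2^{-d}$ | $2^{-(1+o(1))d^2}$ |

**Table 1** Limits as $n\to\infty$, followed by $d\to\infty$. The last column assumes a fixed bounded noise distribution that can exceed the error level.

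By the argument used in Theorem 1, any convex weights supported on $2^d$ points on average keep at least the fraction $2^{-d}$. The Voronoi model is thus asymptotically within a factor of two of the best average of that size, whether or not that average interpolates.

For binary labels with $|f-1/2|\ge\delta$, Theorem 2 bounds the limiting probability that rounding $\hat f$ disagrees with the Bayes classifier. This replaces the exponent $d$ of [3] by $d^2$, for every density. The model is an instance of the "spiked-smooth" behavior described by Wyner et al. [16], with a sharp exponent for the volume of the spikes.

The four real-valued data sets in [13] have $n^{1/d}$ between $1.36$ and $1.68$, close to the threshold $\sqrt2$. On each of them the Voronoi model gave the best prediction at most 1.6% of the time. On the fifth, where $n^{1/d}\approx7.4$ and only four methods competed, it did so 38% of the time. This agrees qualitatively with Theorem 3, but those data are not uniform on a sphere and the theorem does not apply to them.

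The results have several limitations. The upper bounds are asymptotic, and their proofs give no useful numerical constants for $d\le30$. Theorems 1 and 2 require a density, which excludes discrete features, and they give no rate in $n$. Theorem 3 is proved only for the sphere. No experiments were performed.

## 7 Conclusion

This paper establishes three properties of the Voronoi model:

1. For any density and bounded responses, its limiting noise factor is $V_d\sim2^{1-d}$.
2. In the same setting, errors of fixed size have limiting probability at most $2^{-(1-o(1))d^2}$, with a sharp exponent.
3. For uniform data on a high-dimensional sphere, it reduces to harmonic smoothing, with a learning threshold at $n^{1/d}=\sqrt2$.

Doubling the Voronoi cells makes the model far more resistant to noise than simplicial interpolation in high dimension. On the sphere, the cost is that it needs exponentially many points before its averages become local.
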